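# New Worst-Case Upper Bounds for XSAT with Few Heavy Variables of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact satisfiability (XSAT) is a matching problem when no variable occurs more than twice. A formula with $h$ *heavy* variables, those occurring at least three times, can therefore be decided by $2^h$ matching computations, however many clauses it has. We ask whether this enumeration can be beaten by an exponential factor, and show that it can whenever the heavy variables have bounded average degree. If no variable occurs more than three times, we obtain the worst-case upper bound $O^*(1.6973^h)$. For maximum degree four and five the bases are $1.9252$ and $1.9851$, and for every fixed maximum degree $d\ge3$ the base is at most $2-d^{1-d}$. The algorithm is randomized with one-sided error and uses exponential space. We also show that removing the degree condition would beat exhaustive search for unrestricted CNF satisfiability. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, polynomial-time simplification cannot reduce X3SAT formulae of maximum degree three to $O(h^{2-\varepsilon})$ clauses.

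## 1 Introduction

The exact satisfiability problem (XSAT) asks for a truth assignment under which every clause of a formula has exactly one true literal. Its restriction X3SAT, to clauses of at most three literals, is NP-complete [1]. However, XSAT reduces to perfect matching when every variable occurs at most twice [2, 3]. The hardness of a formula thus comes from its *heavy* variables, which occur three or more times.

Most upper bounds are stated in terms of the number $n$ of variables or the number $m$ of clauses. For X3SAT, Porschen et al. [3] and Dahllöf et al. [4] combined branching with matching. Byskov et al. [5] reached $O(1.1004^n)$, and Wahlström [6] reached $O(1.0984^n)$. Hoi [7] solved XSAT in $O(1.1674^n)$. Zhou and Yin [8] gave the bound $O(1.15855^m)$ for X3SAT, with an algorithm that branches until no heavy variable is left and then calls a matching routine. Following the subexponential 3-SAT algorithms announced by OpenAI and Anthropic in 2026, Gaspers [9] gave an algorithm for Ring CSPs that solves X3SAT in time $2^{O(m/\sqrt{\log m})}$. Chen et al. [10] solved XSAT in time $O^*(2^{O(n\log\log n/\sqrt{\log n})})$.

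The final step of the algorithm of Zhou and Yin suggests another parameter, the number $h$ of heavy variables. Their bound charges for every clause, although the matching routine disposes of any number of clauses in polynomial time. Trying all assignments of the heavy variables takes $O^*(2^h)$ time, and this is how sparse formulae are treated in [4, 5]. We know of no better published bound in terms of $h$, even when every heavy variable occurs exactly three times. The subexponential bounds do not supply one, since they exceed $2^h$ already when $n$ and $m$ are of order $h\log h$.

This paper shows that the enumeration can be beaten. We solve XSAT in $O^*(1.6973^h)$ time when the maximum degree is three. When the heavy variables have average degree at most a fixed $d$, we solve it in $O^*((2-\varepsilon_d)^h)$ time for some $\varepsilon_d>0$. The number and the lengths of the clauses are unrestricted. The algorithm is randomized with one-sided error and uses exponential space. It tests all assignments at a given Hamming distance from a random centre simultaneously, by writing the test as a sum over diagrams and summing them in an order that needs few states.

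Several ingredients are known. Searching around centres is the method of Dantsin et al. [11] and of monotone local search [12]. Combined with determinantal sieving [13], the latter beats enumeration for the intersection of a fixed number of linear matroids, as noted in [14]. This is the closest earlier result that we know. It needs a fixed-parameter algorithm for the local search. Matchings give rise to linear delta-matroids, for which the corresponding problem with blocks of size three is W[1]-hard [15], so that route does not apply directly. We use the randomized matching test of Lovász [16] and the diagram expansion familiar from fermionic field theory [17]. Allowing repetitions that cancel is the idea behind combinatorial Pfaffian algorithms [18], and Curticapean's recent permanent algorithm [19] also passes to sums with repetitions. Koivisto [20] limits the states of a dynamic program by prescribing which element to treat next. Our contribution is the marking scheme of Section 3.2, the bound on its number of states, and the resulting algorithm.

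## 2 Problem Definitions

A *literal* is a variable or its negation. A *clause* is a list of literals, written as a disjunction, and a *formula* $F$ is a list of clauses. An *exact model* is an assignment that makes exactly one entry of each clause true. The *degree* $\varphi(x)$ of a variable $x$ is its number of occurrences, negated or not. A variable is a *singleton* if $\varphi(x)=1$ and *heavy* if $\varphi(x)\ge3$. We write $[k]=\{1,\dots,k\}$ and use $\triangle$ for symmetric difference. Throughout, $d\ge3$ is a fixed integer. The notation $O^*$ hides a polynomial in the input length, whose degree may depend on $d$.

All matrices are over a finite field $K$ of characteristic two. A matrix $A$ is *alternating* if it is symmetric with zero diagonal. For a list $X$ of indices, possibly with repetitions, its *Pfaffian* is

$$\operatorname{Pf}_A(X)=\sum_{\mu}\ \prod_{\{a,b\}\in\mu}A_{ab},\tag{1}$$

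where $\mu$ ranges over the partitions of the positions of $X$ into pairs. It is $1$ for the empty list and $0$ for a list of odd length. We use three standard properties.

**(P1).** If $X$ has two equal entries, then $\operatorname{Pf}_A(X)=0$. Indeed, pairings that join these entries have weight zero, and the others cancel in pairs when the two positions are exchanged.

**(P2).** For a set $X$, we have $\det A[X]=\operatorname{Pf}_A(X)^2$. In particular, Pfaffians can be computed in polynomial time.

**(P3).** If $T$ is alternating and $\operatorname{Pf}_T(U)\ne0$, one can compute in polynomial time an alternating matrix $A$ on the same indices such that, for every set $Y$,

$$\operatorname{Pf}_T(U\triangle Y)=\operatorname{Pf}_T(U)\operatorname{Pf}_A(Y).\tag{2}$$

Here $A$ is the principal pivot of $T$ at $U$. Tucker's identity states that $\det A[Y]=\det T[U\triangle Y]/\det T[U]$ ([21]; see [15, Lemma 2]). Equation (2) follows from (P2), because squaring is injective in $K$.

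### 2.1 Estimating the Running Time

The running time will be a number of random trials multiplied by a number of states. To estimate both, put $u=1/4$ for $d\le5$ and $u=1/d$ for $d\ge6$, and define

$$w=u^{d-2},\qquad \Lambda=\prod_{t=1}^{d-1}\left(1-u^{d-1+t}\right)^{-\binom dt},\qquad c_d=\frac{2\Lambda}{1+w}.\tag{3}$$

A uniformly random point of $\{0,1\}^h$ is at distance exactly $j$ from a given point with probability $\binom hj/2^h$. We choose the even $j\in\{0,\dots,h\}$ that maximizes $\binom hjw^j$. The terms with even $j$ sum to $((1+w)^h+(1-w)^h)/2$, so

$$\binom hjw^j\ge\frac{(1+w)^h}{2(h+1)}.\tag{4}$$

The states will be multisets. Suppose that for each $t\in[d-1]$ there are $h\binom dt$ kinds of items of cost $d-1+t$. The sum of $u^{\text{total cost}}$ over all finite multisets of items is $\Lambda^h$. Therefore

$$\#\{\text{multisets of total cost at most }C\}\le u^{-C}\Lambda^h.\tag{5}$$

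Direct evaluation of (3) gives

$$c_3=\frac85\left(\frac{64}{63}\right)^3\left(\frac{256}{255}\right)^3<1.6973,\qquad c_4<1.9252,\qquad c_5<1.9851.$$

For $d\ge6$ we have $\Lambda^{-1}\ge1-u^{d-1}((1+u)^d-1)\ge1-(e-1)w/d\ge1-0.3w$. Hence $c_d\le2/(1+w/2)\le2-w/2$. Together with the three values above, this shows

$$c_d\le2-d^{1-d}\qquad\text{for every }d\ge3.\tag{6}$$

## 3 Algorithm for Solving XSAT

We first transform the formula into a sum of Pfaffians. We then give the principle by which this sum is evaluated, and finally assemble the algorithm.

### 3.1 Transformation Rules

The first two rules act on the formula. Neither creates a heavy variable.

**(TR1).** To assign a value to a variable, delete its false occurrences. Replace each true occurrence by its own new variable $y$, and add the 1-clause $(y)$.

**(TR2).** While a heavy variable $x$ has degree less than $d$, add a clause $x\vee s$, where $s$ is a new singleton.

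Rule (TR1) expresses the chosen value without changing the degrees of the other variables. Rule (TR2) places no restriction on $x$. We use (TR1) to branch on all variables of degree above $d$, and then apply (TR2). We may thus assume that the heavy variables are $x_1,\dots,x_h$, each of degree exactly $d$. Denote the $p$-th occurrence of $x_i$ by $(i,p)$, and put $B_i=\{i\}\times[d]$ and $B_S=S\times[d]$.

The remaining rules build two simple graphs, starting from one vertex for each clause.

**(TR3).** For each occurrence $(i,p)$, add a vertex $(i,p)$ adjacent only to its clause.

**(TR4).** For each variable of degree two with occurrences of opposite signs, add a vertex adjacent to the clause or clauses containing it.

**(TR5).** For each variable of degree two with occurrences of the same sign, join its two clauses if they are different.

**(TR6).** Call a clause *slack* if it contains a singleton. Join every two slack clauses, obtaining $G_0$. Add one further vertex adjacent to all slack clauses, obtaining $G_1$.

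For an assignment $\alpha\in\{0,1\}^h$ of the heavy variables and any of these graphs, let $V(\alpha)$ consist of all vertices except the occurrences $(i,p)$ that are false under $\alpha$. The following is the known matching reduction [2, 3], in the form that we need.

**Theorem 1.** An assignment $\alpha$ extends to an exact model if and only if $G_0[V(\alpha)]$ or $G_1[V(\alpha)]$ has a perfect matching.

*Proof.* Let $H$ be the graph before (TR6). Given an exact model extending $\alpha$, take the edge provided by (TR3)–(TR5) for each true occurrence of a non-singleton. Two true occurrences covered by (TR5) lie in different clauses and share one edge. We obtain a matching of $H[V(\alpha)]$ that misses only slack clauses.

Conversely, take such a matching. For each of its edges from (TR4) or (TR5), make true one literal that produced the edge. This determines all variables of (TR4). Make the remaining literals of (TR5) false. In each missed clause make one singleton literal true, and make all other singleton literals false. Every clause now has exactly one true entry.

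Finally, the missed clauses of such a matching can be paired up by edges of (TR6), in $G_0$ or $G_1$ according to their parity. Conversely, deleting the edges added by (TR6) from a perfect matching leaves a matching that misses only slack clauses. □

Fix $G\in\{G_0,G_1\}$, with $N$ vertices, and choose $K$ with $2N+2\le|K|<4N+4$. Let $T$ be the alternating matrix with a separate indeterminate for each edge of $G$ and zeros elsewhere. Flipping the variables indexed by $S$ changes $V(\alpha)$ into $V(\alpha)\triangle B_S$. For a centre $\beta\in\{0,1\}^h$ and an even $j$, define

$$P(\beta)=\sum_{S\subseteq[h],\ |S|=j}\operatorname{Pf}_T\bigl(V(\beta)\triangle B_S\bigr).\tag{7}$$

For an alternating matrix $A$ on $[h]\times[d]$, define the *block sum*

$$Z_j(A)=\sum_{S\subseteq[h],\ |S|=j}\operatorname{Pf}_A(B_S).\tag{8}$$

**Theorem 2.** The polynomial $P(\beta)$ has degree at most $N/2$. It is nonzero if and only if $G[V(\alpha)]$ has a perfect matching for some $\alpha$ at distance exactly $j$ from $\beta$. Its value at any point over $K$ can be computed from at most $N/2+1$ block sums and polynomial additional work.

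*Proof.* The terms of (7) are the products of the edge indeterminates over the perfect matchings in question. A matching determines $V(\alpha)$, and hence $\alpha$. No two terms are therefore equal, and the first two statements follow.

Now give the indeterminates values in $K$, and let $U=V(\beta)$. If $|U|$ is odd, then $P(\beta)=0$, since $j$ is even. Otherwise, let $J$ be the adjacency matrix of an arbitrary pairing of $U$, and replace $T$ by $T+yJ$. Then (7) becomes a polynomial in $y$ of degree at most $N/2$, and $\operatorname{Pf}_{T+yJ}(U)$ is monic of degree $|U|/2$. We can find $\lfloor N/2\rfloor+1$ values of $y$ at which this Pfaffian is nonzero. At each of them, (P3) expresses (7) as $\operatorname{Pf}_{T+yJ}(U)$ times a block sum. Interpolation gives the value at $y=0$. □

### 3.2 Helper Principle

We now evaluate (8) without listing the sets $S$. The principle is to expand the Pfaffians into diagrams in which an index $i$ may be used repeatedly. A dynamic program then need not remember which indices it has used. It keeps only the occurrences that are still waiting for a partner.

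Fix $A$ and a set $I\subseteq[h]$ of labels. Let $X$ be a list of elements of $[h]\times[d]$. An *$X$-diagram* consists of:

- one *external port* for each entry of $X$, with that entry as its *type*;
- finitely many *nodes*, each with a label $i\in I$ and $d$ ports of types $(i,1),\dots,(i,d)$;
- a partition of all ports into pairs.

Different nodes may have the same label, and two ports of one node may be paired. We require every node to be connected to some external port through pairs and nodes. Two diagrams are identified if they differ only in the names of their nodes. The *weight* of a diagram is the product of $A_{ab}$ over its pairs, where a port used as an index stands for its type.

Let $W_r^I(X)$ be the total weight of the $X$-diagrams with $r$ nodes, and let $W^I(X)=\sum_{r\ge0}W_r^I(X)z^r$.

**Theorem 3.** As formal power series over $K$,

$$\sum_{j=0}^hZ_j(A)z^j=\prod_{i=1}^h\left(1+z\,W^{[i-1]}(B_i)\right).\tag{9}$$

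*Proof.* Put $Z^I(X)=\sum_{S\subseteq I}z^{|S|}\operatorname{Pf}_A(X,B_S)$, where a comma denotes concatenation. We show that both $Z^I$ and $W^I$ satisfy

$$\Phi(a,X)=\sum_{b\in X}A_{ab}\,\Phi(X-b)+z\sum_{i\in I}\sum_{b\in B_i}A_{ab}\,\Phi(X,B_i-b).\tag{10}$$

For $Z^I$, expand each Pfaffian according to the partner $b$ of $a$. Partners in $X$ give the first sum. A partner $b\in B_i$ with $i\in S$ leaves the list $(X,B_i-b,B_{S'})$, where $S'=S\setminus\{i\}$. We may extend the summation to the sets $S'$ that contain $i$, because their terms vanish by (P1). This gives the second sum.

For $W^I$, the partner of $a$ is either external or a port $b$ of a node labelled $i$. In the first case, delete the pair. In the second, delete the pair and the node, and make the other $d-1$ ports of that node external. Every remaining node is still connected to an external port. For fixed $b$, both operations are bijections onto the diagrams of the new list. This proves (10).

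We have $W^I(\varnothing)=1$. Hence $Z^I(X)-W^I(X)Z^I(\varnothing)$ satisfies (10) and vanishes for $X=\varnothing$. Induction on the power of $z$, and for each power on the length of $X$, shows that it vanishes for all $X$. Separating the sets that contain $i$ from those that do not, we obtain

$$Z^{[i]}(\varnothing)=Z^{[i-1]}(\varnothing)+zZ^{[i-1]}(B_i)=Z^{[i-1]}(\varnothing)\left(1+zW^{[i-1]}(B_i)\right).$$

Since $Z^{\varnothing}(\varnothing)=1$, equation (9) follows. □

It remains to compute $W_r^{[i-1]}(B_i)$ for $r\le j-1$. We refine (10) so that a long list is possible only when many nodes remain. From now on we omit $I$.

Let $M$ be a set of external ports, which we call *marked*. A diagram is *admissible* if every marked port is paired with a port of a node, and no node is paired with more than $d-2$ marked ports. For $d=3$, this says that the marked ports lead to distinct nodes. Let $W_r(X,M)$ be the total weight of the admissible $X$-diagrams with $r$ nodes. Thus $W_r(X,\varnothing)=W_r(X)$, and the value is zero for $r<0$.

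For a nonempty set $Y$ of external ports, define

$$\operatorname{Abs}(Y)=\sum_{i\in I}\ \sum_{\substack{\pi:Y\to B_i\\ \text{injective}}}\Bigl(\prod_{y\in Y}A_{y,\pi(y)}\Bigr)\,W_{r-1}\bigl((X\setminus Y,\ B_i\setminus\pi(Y)),\ M\setminus Y\bigr).\tag{11}$$

Each term *absorbs* a node paired with the ports of $Y$. The other ports of that node become external and are unmarked.

**Theorem 4.** If $a$ is an unmarked external port, then

$$W_r(X,M)=\sum_{b\in X\setminus M,\ b\ne a}A_{ab}W_r(X-a-b,M)+W_r(X,M\cup\{a\})+\sum_{\substack{Y\subseteq M\\|Y|=d-2}}\operatorname{Abs}(Y\cup\{a\}).\tag{12}$$

If $a$ is marked, then

$$W_r(X,M)=\sum_{\substack{a\in Y\subseteq M\\|Y|\le d-2}}\operatorname{Abs}(Y).\tag{13}$$

*Proof.* Suppose that $|Y\cap M|\le d-2$. Then $\operatorname{Abs}(Y)$ is the total weight of the admissible diagrams in which all ports of $Y$, and no other marked port, are paired with one node $v$. Indeed, absorbing $v$ leaves an admissible diagram, since the remaining marked ports lead to other nodes. Conversely, in an admissible diagram of the new list no marked port is paired with an external port. Restoring $v$ therefore attaches exactly the marked ports of $Y$ to it. Connectivity is preserved in both directions, as in Theorem 3.

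If $a$ is marked, it leads to a node. Classifying the diagrams by the set of marked ports paired with that node gives (13).

If $a$ is unmarked, there are three possibilities.

1. Its partner is external, and hence unmarked.
2. It leads to a node paired with at most $d-3$ marked ports. These are exactly the diagrams that remain admissible when $a$ is marked.
3. It leads to a node paired with exactly $d-2$ marked ports.

They give the three terms of (12), in this order. □

To decide which port to treat next, we divide the external ports into *groups*. The initial list $B_i$ is one group, and the ports made external by an absorption form a new group. A group is *open* while it has a port left, and *closed* afterwards. A *state* consists of $r$ and the multiset of open groups. Each group is described by its label, its remaining ports and their marks. The function in Fig. 1 evaluates a state.

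---
Function Explore$(X,M,r)$

1. If $|M|>(d-2)r$, return $0$.
2. If $X$ is empty, return $1$ if $r=0$ and $0$ otherwise.
3. If some port is unmarked, choose one as $a$ and evaluate (12) recursively.
4. Otherwise, choose $a$ from an open group with the fewest ports and evaluate (13) recursively.

Store the value of each state, and evaluate no state twice.

---

**Fig. 1.** The function Explore

Step 1 is correct because each node receives at most $d-2$ marked ports. It also covers $r<0$. Step 2 follows from the connectivity requirement, and Steps 3 and 4 follow from Theorem 4. Every call either decreases $r$, or keeps $r$ and decreases the number of unmarked ports. The function therefore terminates and returns $W_r(X,M)$.

Start from $(B_i,\varnothing,r_0)$ with $r_0\le j-1$. Step 3 never increases the number of unmarked ports, and Step 4 raises it from zero to at most $d-1$. Hence at most $d$ ports are ever unmarked. The next theorem is the main estimate.

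**Theorem 5.** Every state that is reached from $(B_i,\varnothing,r_0)$, where $r_0\le j-1$, and passes Step 1 satisfies

$$\sum_{\text{open groups }Q}(d-1+|Q|)\le(d-2)j+3d.\tag{14}$$

*Proof.* Follow a sequence of calls leading to the state. At any moment, let $g$ be the number of open groups and $f$ the number of closed groups. We first prove

$$g-(d-2)f\le2d.\tag{15}$$

A *round* consists of one application of Step 4 and the applications of Step 3 that follow it. The applications of Step 3 before the first round form the *opening phase*. Call the initial group and the groups created by Step 4 *main* groups. Call those created by Step 3 *side* groups. A side group has just one port.

A round starts by creating a group with at most $d-1$ ports. During the round, all unmarked ports lie in groups created in that round. Whenever Step 3 creates a port, it also deletes an unmarked one. The groups created in the round thus never hold more than $d-1$ ports in total, so at most $d-1$ of them are open at any moment. By the same argument, $g\le d$ throughout the opening phase.

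Call a round *large* if the group chosen in Step 4 has at least two ports. Consider the moment just before a large round. No open group has a single port, so all side groups created so far are closed. Let $k$ be their number, $f'$ the number of closed main groups, and $R$ the number of completed rounds. Then

$$f=k+f',\qquad g=R+1-f'.$$

We bound $R$ by counting the choices made in Step 4. A side group is chosen at most once. A main group is chosen at most $d-1$ times, except that the initial group may be chosen $d$ times. The closed groups therefore account for at most $k+(d-1)f'+1$ choices.

Now consider, in order of time, the choices of groups that are still open. Once such a group has been chosen with $t$ ports, it stays open with at most $t-1$ ports. Every later choice is then of a group with at most $t-1$ ports. The sizes at these choices thus decrease strictly and lie in $\{2,\dots,d\}$, so there are at most $d-1$ such choices. Consequently $R\le k+(d-1)f'+d$, and

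$$g\le k+(d-2)f'+d+1\le(d-2)f+d+1.$$

During the large round, $g$ rises by at most $d-1$ and $f$ does not fall. So (15) holds throughout every large round.

A round that is not large closes its chosen group at once. At every moment in it, $f$ has risen by at least one and $g$ by at most $d-2$. Hence $g-(d-2)f$ never exceeds its value before the round. This proves (15) at all times.

Each absorption creates one group and decreases $r$ by one, so $g+f=1+r_0-r\le j-r$. By (15),

$$(d-1)g\le(d-2)(g+f)+2d\le(d-2)(j-r)+2d.$$

Since the state passes Step 1, we also have $\sum_Q|Q|\le|M|+d\le(d-2)r+d$. Adding the two inequalities gives (14). □

**Theorem 6.** For every alternating matrix $A$ on $[h]\times[d]$ over $K$ and every $0\le j\le h$, the block sum $Z_j(A)$ can be computed in $O^*(w^{-j}\Lambda^h)$ time.

*Proof.* We have $Z_0(A)=1$. For $j\ge1$, Theorem 3 reduces the task to $hj$ runs of Explore, one for each $i\in[h]$ and $0\le r_0\le j-1$.

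We count the states of one run that pass Step 1. At most $d$ groups contain an unmarked port, and only the initial group can have $d$ ports. There are polynomially many possibilities for these exceptional groups and for $r$. Every other group is fully marked and has $t\in[d-1]$ ports, so it is of one of $h\binom dt$ kinds. By (14) and (5), the number of possible multisets of these groups is at most

$$u^{-(d-2)j-3d}\Lambda^h=u^{-3d}\,w^{-j}\Lambda^h.$$

For fixed $d$, each state makes polynomially many calls, and a state that fails Step 1 makes none. The bound follows. □

### 3.3 Algorithm HeavyXSAT for Solving Exact Satisfiability

The complete algorithm is shown in Fig. 2. It branches on the variables of degree above $d$, and treats the other heavy variables by sampling centres.

---
Algorithm HeavyXSAT$(F)$

**Case 1:** Some variable $x$ has $\varphi(x)>d$. Form $F(x\leftarrow true)$ and $F(x\leftarrow false)$ by (TR1) and solve both recursively. Return *satisfiable* if either call does, and *unsatisfiable* otherwise.

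**Case 2:** All degrees are at most $d$.

1. Construct $G_0$ and $G_1$ by (TR2)–(TR6). Let $h$ be the number of heavy variables, and choose $j$ as in Section 2.1.
2. For each of the two graphs, perform $\lceil2^{h+1}/\binom hj\rceil$ independent trials:
   1. Choose $\beta\in\{0,1\}^h$ and the edge values in $K$ uniformly at random.
   2. Evaluate $P(\beta)$ by Theorems 2 and 6.
   3. If the value is nonzero, return *satisfiable*.
3. Return *unsatisfiable*.

---

**Fig. 2.** The algorithm for solving XSAT

**Theorem 7.** Fix $d\ge3$. Let $F$ have $h_1$ variables of degree between $3$ and $d$, and $h_2$ variables of degree above $d$. Algorithm HeavyXSAT runs in $O^*(c_d^{h_1}2^{h_2})$ time. It never accepts a formula without an exact model, and it accepts a formula with an exact model with probability at least $3/4$.

*Proof.* We consider the two cases in turn.

Case 1: The branching produces $2^{h_2}$ formulae of linear length, each with $h_1$ heavy variables. The formula $F$ has an exact model exactly when one of them does. It therefore suffices to prove the theorem in Case 2, with $h=h_1$.

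Case 2: If there is no exact model, every $P(\beta)$ is the zero polynomial by Theorems 1 and 2, and the algorithm rejects.

Otherwise, fix $\alpha$ and $G\in\{G_0,G_1\}$ such that $G[V(\alpha)]$ has a perfect matching. In a trial for $G$, the centre is at distance $j$ from $\alpha$ with probability $\binom hj/2^h$. In that event $P(\beta)$ is a nonzero polynomial of degree at most $N/2$. By the Schwartz–Zippel lemma [22], it vanishes at a random point with probability at most $N/(2|K|)<1/4$. All trials thus fail with probability at most $e^{-3/2}<1/4$.

By Theorem 6 and (4), the running time is

$$O^*\!\left(\frac{2^h}{\binom hj}\,w^{-j}\Lambda^h\right)=O^*\!\left(\left(\frac{2\Lambda}{1+w}\right)^h\right)=O^*(c_d^h).\qquad\square$$

**Theorem 8.** The following bounds hold with the same one-sided error.

1. XSAT of maximum degree three, four or five is solvable in $O^*(1.6973^h)$, $O^*(1.9252^h)$ or $O^*(1.9851^h)$ time, respectively. For every fixed maximum degree $d\ge3$, it is solvable in $O^*((2-d^{1-d})^h)$ time.
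2. If the heavy variables have average degree at most a fixed integer $d\ge3$, XSAT is solvable in $O^*((2-\varepsilon_d)^h)$ time, where $2-\varepsilon_d=2(c_d/2)^{1/(d-2)}<2$.
3. X3SAT with $m$ clauses and $n$ occurring variables, of which $s$ are singletons, is solvable in $O^*(1.6973^{3m-2n+s})$ time, with no restriction on degrees.
4. Exact Cover with sets of size at most three, of which $k$ have size three, is solvable in $O^*(1.6973^k)$ time.

*Proof.* Statement 1 is Theorem 7 together with the estimates of Section 2.1.

For statement 2, we have $3h_1+(d+1)(h-h_1)\le dh$, and so $h_1\ge h/(d-2)$. Apply Theorem 7.

For statement 3, take $d=3$. Summing $\varphi(x)-2$ over all variables gives $h_1+2h_2\le3m-2n+s$. The bound follows because $2<1.6973^2$.

For statement 4, introduce a variable for each set and a clause for each element. The degree of a variable is the size of its set. □

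## 4 Limits of the Parameter

We now examine two ways in which one might hope to strengthen or bypass Theorem 8. Both proofs use the usual splitting of a long clause $C\vee D$ into $C\vee z$ and $\neg z\vee D$, where $z$ is new and $C$ has two literals. Repeated splitting turns an XSAT formula into an equivalent X3SAT formula without creating a heavy variable.

The first theorem uses a standard gadget to explain the degree condition.

**Theorem 9.** If X3SAT with unrestricted degrees is solvable in $O^*((2-\varepsilon)^h)$ time for some $0<\varepsilon<1$, then satisfiability of CNF formulae with $n$ variables and unrestricted clause length is solvable in $O^*((2-\varepsilon)^n)$ time.

*Proof.* Replace each ordinary clause $\ell_1\vee\dots\vee\ell_k$ by the exact clauses $\neg\ell_i\vee y_i\vee s_i$ for $i\in[k]$ and $y_1\vee\dots\vee y_k$, with new variables $y_i$ and $s_i$. The first clauses allow $y_i$ to be true only if $\ell_i$ is true, and always allow it to be false. The new clauses can therefore be exactly satisfied if and only if some $\ell_i$ is true. After splitting, only the original variables can be heavy, so $h\le n$. □

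The second theorem concerns transformation rules such as those of [5, 8]. If they could reduce the number of clauses to $O(h)$, the algorithm of [9] would run in time subexponential in $h$. We show that even a much weaker reduction is unlikely.

We use the following criterion [23, 24]. Suppose that $t$ instances of an NP-hard problem, of size at most $\sigma$ and equivalent under a polynomial equivalence relation, can be combined in polynomial time into one instance of a parameterized problem. Suppose that this instance has parameter at most $\sqrt t\,\sigma^{O(1)}$ and is positive exactly when some input is positive. Then, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, instances with parameter $k$ cannot be compressed in polynomial time to $O(k^{2-\varepsilon})$ bits for any $\varepsilon>0$. Our arrangement of the inputs in a table follows Dell and Marx [25].

**Theorem 10.** Let $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no deterministic polynomial-time algorithm transforms every X3SAT formula of maximum degree three into an X3SAT formula with the same answer and $O(h^{2-\varepsilon})$ clauses.

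*Proof.* Take $t$ instances of Exact Cover by 3-Sets, each with universe $[q]$ and $p$ triples. Duplicating inputs if necessary, assume $t=\tau^2$, and index the instances by $(a,b)\in[\tau]^2$. Form the exact clauses

$$\bigvee_a\rho_a,\qquad\bigvee_b\gamma_b,\qquad x_{a,i}\vee\neg\rho_a\vee s_{a,i},\qquad\neg x_{a,i}\vee\bigvee_b y_{a,b,i,k},$$

for $a\in[\tau]$, $i\in[p]$ and $k\in[3]$. For each $b\in[\tau]$ and $v\in[q]$, add an *element clause*. It consists of $\neg\gamma_b$ and all $y_{a,b,i,k}$ for which $v$ is the $k$-th element of triple $i$ in instance $(a,b)$.

An exact model makes one $\rho_a$ and one $\gamma_b$ true. All $x$- and $y$-variables outside row $a$ are then false, as are all $y$-variables outside column $b$. Hence $y_{a,b,i,k}=x_{a,i}$. The element clauses of column $b$ now say that the triples with $x_{a,i}$ true form an exact cover of instance $(a,b)$. Conversely, an exact cover of any input gives an exact model in this way.

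The $y$- and $s$-variables have degree at most two. The other variables have $O(\tau(p+q))$ occurrences in total. Replace each of these variables by one copy per occurrence, and force consecutive copies $x',x''$ to agree by the clause $x'\vee\neg x''$. After splitting, we have an X3SAT formula of maximum degree three with $h=O(\sqrt t\,(p+q))$.

An X3SAT formula with $m$ clauses can be written with $O(m\log(m+2))$ bits. The supposed algorithm would therefore give a compression excluded by the criterion. □

## 5 Conclusion

We have studied XSAT with the number $h$ of heavy variables as the parameter. When their average degree is bounded, a randomized algorithm with one-sided error is exponentially faster than trying all their assignments. For maximum degree three it runs in $O^*(1.6973^h)$ time. We do not claim that this base is optimal. It remains open whether bounded degree permits time $O^*(2^{o(h)})$, and whether the present bounds can be reached deterministically or in polynomial space.
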